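# Unconstrained Reformulations of Player Convex Generalized Nash Equilibrium Problems with Lipschitz Gradients and Sharp Backward Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reformulate a player convex generalized Nash equilibrium problem (GNEP) as an unconstrained minimization problem in the players' variables alone. The objective is evaluated through convex programs of Nikaido-Isoda type. Its zeros are exactly the equilibria if, at feasible points, every strategy set satisfies a Slater condition or is a singleton. If the data have locally Lipschitz gradients, then so does the objective, and on bounded sets it is equivalent to the squared backward error. These two properties need no constraint qualification. Up to a constant, no merit function with a Lipschitz gradient with respect to the data grows faster near the solutions, and in general no $C^2$ merit function grows as fast. For $C^{k,1}$ data, a variant of class $C^{k-1,1}$ is equivalent to the $k$-th power of the backward error. For linear-quadratic games, the gradient method converges linearly to an equilibrium whenever the initial objective value is small enough.

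**Key Words:** Generalized Nash equilibrium problem; player convex; unconstrained reformulation; Lipschitz gradient; backward error; error bound; Polyak-Łojasiewicz inequality.

## 1 Introduction

We study a game in which player $\nu\in\{1,\dots,N\}$ chooses the block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$. Given the remaining blocks $x^{-\nu}$, the player solves
$$\min_{y}\ \theta_\nu(y,x^{-\nu})\quad\text{s.t.}\quad y\in X_\nu(x^{-\nu}):=\{y\mid g_i^\nu(y,x^{-\nu})\le0,\ i=1,\dots,m_\nu\}.\tag{1}$$
The GNEP asks for the set $S$ of those $x$ for which every $x^\nu$ solves (1). This set is contained in
$$W:=\{x\mid g^\nu(x)\le 0\text{ for all }\nu\}.$$
The game is always assumed to be *player convex* in the following sense.

**Assumption 1.1** *All functions $\theta_\nu$ and $g_i^\nu$ are continuous on $\mathbb R^n$ and convex in $x^\nu$.*

For each player we fix a possibly empty set $L_\nu$ of indices whose constraints have the form $g_i^\nu(x)=(a_i^\nu)^Tx^\nu+\gamma_i^\nu(x^{-\nu})$ with a constant vector $a_i^\nu$. We say that $X_\nu(x^{-\nu})$ satisfies the *Slater condition* if it contains a point $y$ with $g_i^\nu(y,x^{-\nu})<0$ for all $i\notin L_\nu$. For $L_\nu=\emptyset$ this is the usual condition. In general it is weaker and admits linear equations. The next assumption is used only where it is mentioned.

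**Assumption 1.2** *For all $x\in W$ and all $\nu$, the set $X_\nu(x^{-\nu})$ satisfies the Slater condition or is a singleton.*

Our starting point is the work of Dreves, Kanzow, and Stein [6], which extends results for jointly convex games from [5, 12]. They characterize $S$ as the zero set of a nonnegative function on $\mathbb R^n$, provided that all strategy sets are nonempty on the closed convex hull of $W$. Evaluating this function requires a projection onto that hull. Their Corollary 4.5 states that it is locally piecewise $C^1$ under four further hypotheses: $C^2$ data, a uniform continuity condition, a constant rank constraint qualification, and the alternative of Assumption 1.2 with $L_\nu=\emptyset$.

Later, Harms, Kanzow, and Stein [11] showed that the constrained reformulation is differentiable at its local minimizers, apart from exceptional cases. Harms, Hoheisel, and Kanzow [10] obtained a $C^1$ dual reformulation for a class of games whose gap function is a difference of convex functions. Nonsmooth gap functions and error bounds under monotonicity assumptions are treated in [1]. Merit functions for the KKT system [3, 4] apply to general games, but they have the multipliers as additional variables and require that multipliers exist.

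We construct an explicit function $V:\mathbb R^n\to[0,\infty)$ whose evaluation takes at most $m_\nu+1$ convex programs for player $\nu$. Let $\eta(x)$ be the *backward error* of $x$, that is, the infimal size of an affine perturbation of the data that makes $x$ an equilibrium. We prove the following.

- $V$ is continuous, and under Assumption 1.2 its zero set is $S$. Strategy sets may be empty outside $W$.
- For $C^{1,1}$ data, $V$ is of class $C^{1,1}$ and $V\asymp\eta^2$ on bounded sets. No constraint qualification is needed.
- For such data, a merit function that is continuous under the perturbations vanishes wherever $V$ does. One that has a uniformly Lipschitz gradient with respect to them is $O(V)$ near the solutions.
- For $C^{k,1}$ data, $k\ge2$, a variant $V_k$ is of class $C^{k-1,1}$ and satisfies $V_k\asymp\eta^k$. In general, no $C^k$ function has this growth.
- For quadratic costs and affine constraints, $V$ satisfies a Polyak-Łojasiewicz inequality on a sublevel set, without any monotonicity or regularity assumption.

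The second item replaces the piecewise smoothness in [6] by a Lipschitz gradient and a two-sided quadratic estimate, under weaker hypotheses on the game. The last item addresses, near the solutions of linear-quadratic games, the stationarity question left open in [6, Section 4]. Related inequalities are known for quadratic games without constraints [16] and, in primal-dual form, with linear equality constraints [19].

Several ideas are borrowed. Improving the cost and the constraints simultaneously goes back to Zoutendijk [20] and to Huard's method of centres [13]. Choosing active sets by comparing slacks with a residual is in the spirit of [7]. Analytic centres are due to Sonnevend [17], and backward errors of bound constrained programs are studied in [9]. Our derivative estimates are modelled on those of the regularized distance [14, 18]. That theory gives the mere existence of smooth functions equivalent to powers of $\eta$, through Whitney decompositions or $n$-dimensional integrals. The contribution here is to attain the optimal estimates by a finite formula built from convex programs.

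Section 2 introduces the reformulation and Section 3 proves its smoothness. Section 4 contains the error bounds and their optimality. Higher smoothness is the subject of Section 5, and linear-quadratic games that of Section 6. Section 7 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $t_+:=\max\{t,0\}$, and $\nabla^jf$ is the $j$-th derivative of $f$. A function is $C^{k,1}$ if its $k$-th derivative exists and is locally Lipschitz. We write $f\asymp g$ if $cg\le f\le Cg$ for constants $c,C>0$. Such constants may change from line to line. Empty products are $1$, and empty maxima are $0$.

## 2 Unconstrained Optimization Reformulation

The construction is carried out for each player separately. We fix $\nu$, omit it from $m_\nu,L_\nu,g_i^\nu,a_i^\nu$, and put $g_0:=\theta_\nu$. For $I\subseteq\{1,\dots,m\}$, which is a guess of the active set, let
$$I_0:=\{0\}\cup(I\setminus L),\qquad T_I:=\{d\in\mathbb R^{n_\nu}\mid a_i^Td\le0\ \ (i\in I\cap L)\}.$$
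The decrease of $g_i$ along a step $d$ is
$$u_i(x,d):=g_i(x)-g_i(x^\nu+d,x^{-\nu}).$$
It is concave in $d$ and vanishes at $d=0$. For $u\in\mathbb R^{I_0}$ define
$$H(u):=\Big(\sum_{i\in I_0}\frac1{u_i}\Big)^{-1}\ \text{ if all }u_i>0,\qquad H(u):=0\ \text{ otherwise}.$$
This function is continuous, nondecreasing, positively homogeneous, and concave on the nonnegative orthant. It satisfies
$$\frac{1}{m+1}\min_iu_i\le H(u)\le\big(\min_iu_i\big)_+.\tag{2}$$
With a fixed $\alpha>0$ and $u(x,d):=(u_i(x,d))_{i\in I_0}$, we set
$$G_I(x):=\max_{d\in T_I}\Big[H(u(x,d))-\frac\alpha2\|d\|^2\Big].\tag{3}$$
For $I=\emptyset$ this is the regularized Nikaido-Isoda gap of the player without constraints. The step $d=0$ is admissible for all $I$ and $x$, so empty strategy sets cause no difficulty.

**Lemma 2.1** *Under Assumption 1.1 the following hold:*

*(a) Problem (3) is equivalent to maximizing a strongly concave function over the closed convex set $\{d\in T_I\mid u(x,d)\ge0\}$. Its unique solution is locally bounded in $x$, and $G_I$ is continuous and nonnegative.*

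*(b) $G_J\le G_I$ whenever $I\subseteq J$.*

*(c) $G_I(x)>0$ if and only if $u(x,d)>0$ for some $d\in T_I$.*

**Proof.** (a) The stated set contains $0$. The objective is strongly concave on it and negative on the rest of $T_I$. For $x$ in a compact set and $\|d\|\ge1$, concavity gives $u_0(x,d)\le\|d\|\,u_0(x,d/\|d\|)\le C\|d\|$. By (2), the maximizers lie in a fixed ball. Hence $G_I$ is locally the maximum of a continuous function over a fixed compact set, and it is continuous.

(b) We have $T_J\subseteq T_I$, and additional arguments do not increase $H$.

(c) Necessity is clear. If $u(x,d)>0$, then $H(u(x,\tau d))\ge\tau H(u(x,d))$ for $\tau\in(0,1)$. Thus the objective is positive at $\tau d$ for small $\tau$. $\square$

A minimum over all guesses $I$ would be nonsmooth and would have $2^m$ terms. The next construction avoids both defects. We state it in a form that can be reused in Section 5. Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

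**Definition 2.2** *Let $w_i$ $(i=1,\dots,m)$ and $E_I$ $(I\subseteq\{1,\dots,m\})$ be continuous nonnegative functions on $\mathbb R^n$. Suppose that $E_J\le\beta E_I$ for $I\subseteq J$, where $\beta\ge1$. Put*
$$q_I:=E_I+\sum_{i\in I}w_i,\qquad q:=\min_Iq_I,\qquad\kappa:=(m+1)(\beta+2m).$$
*Where $q=0$, let $F:=0$. Where $q>0$, let*
$$\omega_I:=\prod_{i\in I,\ j\notin I}\chi\Big(\kappa\,\frac{w_j-w_i}{q_I}\Big),\qquad F:=\Big(\sum_I\frac{\omega_I}{q_I}\Big)^{-1}.$$

**Lemma 2.3** *The function $F$ is well defined and continuous, and*
$$\frac{q}{m+1}\le F\le(\beta+2m)\,q.\tag{4}$$
*Moreover, $F(x)=0$ if and only if $E_A(x)=0$ for $A:=\{i\mid w_i(x)=0\}$. To evaluate $F(x)$, one needs $E_I(x)$ only for $I=\emptyset$ and for the sets $I=\{i\mid w_i(x)\le w_j(x)\}$, $j=1,\dots,m$.*

**Proof.** If $q_I(x)=0$, then $I\subseteq A$ and $E_A(x)\le\beta E_I(x)=0$. Hence $q(x)=0$ if and only if $E_A(x)=0$. Note that $A$ is one of the listed sets.

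Now consider a point with $q>0$. If $\omega_I>0$, then $w_j>w_i$ for all $i\in I$ and $j\notin I$, so $I$ is a listed set. The sum defining $F$ therefore has at most $m+1$ nonzero terms, each at most $1/q$.

Divide $(q,2q]$ into $m+1$ half-open intervals of equal length. One of them, say $(t,t+q/(m+1)]$, contains no $w_i$. The set $I:=\{i\mid w_i\le t\}$ contains every index set at which the minimum $q$ is attained. Consequently $q_I\le(\beta+2m)q$. All arguments of $\chi$ in $\omega_I$ are then at least $1$, and $\omega_I=1$. So the sum is positive and $F\le q_I$. This proves (4), which also gives continuity at the zeros of $q$. $\square$

**Definition 2.4** *Let $F_\nu$ be the function of Definition 2.2 for player $\nu$, with $E_I=G_I$, $w_i=g_i^2$ and $\beta=1$. Define*
$$V(x):=\sum_{\nu=1}^N\Big[F_\nu(x)+\sum_{i=1}^{m_\nu}\big(g_i^\nu(x)\big)_+^2\Big].$$

**Theorem 2.5** *Under Assumption 1.1, $V$ is continuous and nonnegative on $\mathbb R^n$, and:*

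*(a) $V(x)=0$ if and only if $x\in W$ and, for every $\nu$, the point $x^\nu$ solves (1) or $X_\nu(x^{-\nu})$ violates the Slater condition.*

*(b) If Assumption 1.2 holds as well, then $V(x)=0$ if and only if $x\in S$.*

**Proof.** Continuity follows from Lemmas 2.1 and 2.3. Clearly $V>0$ outside $W$. Let $x\in W$, and let $A$ be the active set of player $\nu$. By the same lemmas, $F_\nu(x)>0$ if and only if some $d\in T_A$ satisfies $u_i(x,d)>0$ for all $i\in A_0$.

Given such a $d$, the point $x^\nu+\tau d$ is, for small $\tau>0$, a Slater point with smaller cost than $x^\nu$. Conversely, suppose that there are a feasible $y$ with smaller cost and a Slater point $\hat y$. Then $d:=(1-\tau)y+\tau\hat y-x^\nu$ has the required properties for small $\tau>0$. This proves (a).

If $x\in W$ and $X_\nu(x^{-\nu})$ is a singleton, then $x^\nu$ solves (1). Hence (b) follows from (a). $\square$

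**Remark 2.6** The game in [6, Remark 2.4 (d)], with $g^1(x)=1-x_1x_2$ and $g^2(x)=x_2-1$, has no unconstrained reformulation in [6], since a strategy set is empty at a point of the convex hull of $W$. It satisfies Assumption 1.2. So does every game in which all constraints belong to the sets $L_\nu$. $\Diamond$

## 3 Smoothness Properties of the Reformulation

**Assumption 3.1** *All functions $\theta_\nu$ and $g_i^\nu$ are of class $C^{1,1}$.*

The analysis rests on a class of functions whose derivatives are controlled by their values.

**Definition 3.2** *For an integer $k\ge2$, let $\mathcal Q_k$ be the set of nonnegative $C^{k-1,1}$ functions $f$ on $\mathbb R^n$ such that, on each bounded set and for some $C$,*
$$\|\nabla^jf\|\le Cf^{\,1-j/k},\qquad j=1,\dots,k.\tag{5}$$
*For $j=k$, this means $\|\nabla^kf\|\le C$ almost everywhere.*

The class $\mathcal Q_k$ is closed under addition. By the chain rule, it contains $|g|^k$ and $g_+^k$ for every $C^{k-1,1}$ function $g$.

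**Lemma 3.3** *Let $f\ge0$ be continuous on $\mathbb R^n$ and of class $C^{k-1,1}$ on $O:=\{f>0\}$. Suppose that (5) holds on every bounded subset of $O$. Then $f\in\mathcal Q_k$.*

**Proof.** For $j<k$, let $f_j$ equal $\nabla^jf$ on $O$ and zero elsewhere. These maps are continuous by (5). Let $B$ be an open ball. Both $f^{1/k}$ and $f_{k-1}$ vanish outside $O$ and are locally Lipschitz on $B\cap O$ with a uniform constant. Splitting a segment at its first and last points outside $O$ shows that they are Lipschitz on $B$.

For $\bar x\notin O$, (5) now gives $f_j(x)=O(\|x-\bar x\|^{k-j})$. If $j\le k-2$, then $f_j$ is therefore differentiable at $\bar x$, with derivative $0=f_{j+1}(\bar x)$. Thus $f_j=\nabla^jf$ on $\mathbb R^n$ for all $j<k$. $\square$

**Lemma 3.4** *If all $w_i$ and $E_I$ in Definition 2.2 belong to $\mathcal Q_k$, then so does $F$.*

**Proof.** All $q_I$ belong to $\mathcal Q_k$, and $F$ is $C^{k-1,1}$ on $\{q>0\}$. Let $x$ range over a bounded subset of this set. Fix $I$ and put $t:=q_I(x)^{1/k}$.

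A factor of $\omega_I$ is constant near $x$ unless its argument lies in $[0,1]$. In that case $w_i(x)\le t^k$ and $w_j(x)\le2t^k$. By (5), the $l$-th derivatives of $w_i/t^k$, $w_j/t^k$ and $q_I/t^k$ at $x$ are then bounded by $Ct^{-l}$. Since $q_I(x)/t^k=1$, the chain rule yields
$$\|\nabla^l(\omega_I/q_I)\|\le Cq_I^{-1-l/k},\qquad l=1,\dots,k,\tag{6}$$
almost everywhere if $l=k$. By (4), it follows that $\|\nabla^l(1/F)\|\le CF^{-1-l/k}$.

The derivative $\nabla^jF$ is a sum of products of $F^{1+r}$ with $r$ derivatives of $1/F$ whose orders add up to $j$. Each such product is bounded by $CF^{1+r}F^{-r-j/k}=CF^{1-j/k}$. Lemma 3.3 completes the proof. $\square$

The next lemma is the central step. Although $G_I$ is the value of a problem with moving nonlinear constraints, it is as smooth as the data.

**Lemma 3.5** *Under Assumptions 1.1 and 3.1, $G_I\in\mathcal Q_2$ for every $I$.*

**Proof.** We work in an open ball $B$ and divide the proof into four steps.

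*Step 1: Preliminaries.* The maximizers in (3) are bounded on $B$. Let $\Lambda>0$ be a Lipschitz constant of all $\nabla g_i$ on a ball containing every argument that occurs below. Since
$$\nabla_xu_i(x,d)=\nabla g_i(x)-\nabla g_i(x^\nu+d,x^{-\nu}),$$
we have $\|\nabla_xu_i(x,d)\|\le\Lambda\|d\|$ and
$$|u_i(x+z,d')-u_i(x,d')-\nabla_xu_i(x,d)^Tz|\le\Lambda\|z\|^2+\Lambda\|d'-d\|\,\|z\|.\tag{7}$$
Let $x\in B$ with $G_I(x)>0$, and let $d$ be the maximizer. Put
$$u:=u(x,d)>0,\qquad h:=H(u)=G_I(x)+\tfrac\alpha2\|d\|^2,$$
$$\lambda_i:=h^2/u_i^2,\qquad p:=\sum_{i\in I_0}\lambda_i\nabla_xu_i(x,d).$$
Then $\lambda=\nabla H(u)$, $\lambda^Tu=h$ and $\sum_i\sqrt{\lambda_i}=1$. In particular $\sum_i\lambda_i\le1$, and the Cauchy-Schwarz inequality gives $H(v)\le\lambda^Tv$ for all $v\ge0$.

The function $\varphi(e):=\lambda^Tu(x,e)-\frac\alpha2\|e\|^2$ is strongly concave. At $d$ it has the same value and gradient as the objective of (3). Hence
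$$\varphi(e)\le G_I(x)-\tfrac\alpha2\|e-d\|^2\qquad\text{for all }e\in T_I.\tag{8}$$
Taking $e=0$ gives $\frac\alpha2\|d\|^2\le G_I(x)$, and therefore
$$\|p\|\le\Lambda\sqrt{2G_I(x)/\alpha}.\tag{9}$$

*Step 2: Upper estimate.* Let $d'$ be the maximizer at $x+z\in B$. Since $u(x+z,d')\ge0$, (7) and (8) give
$$\begin{aligned}G_I(x+z)&\le\lambda^Tu(x+z,d')-\tfrac\alpha2\|d'\|^2\\&\le G_I(x)-\tfrac\alpha2\|d'-d\|^2+p^Tz+\Lambda\|z\|^2+\Lambda\|d'-d\|\,\|z\|\\&\le G_I(x)+p^Tz+\big(\Lambda+\tfrac{\Lambda^2}{2\alpha}\big)\|z\|^2.\end{aligned}$$

*Step 3: Lower estimate.* Suppose in addition that $\Lambda^2\|z\|^2\le\alpha G_I(x)/8$, and let $v:=u(x+z,d)-u$. Then
$$v_i^2\le\Lambda^2\|d\|^2\|z\|^2\le\frac{2h\Lambda^2}{\alpha}\|z\|^2\le\frac{h^2}4.$$
As $u_i\ge h$, we get $u_i+v_i\ge h/2$. We now use the identity
$$\frac1{u_i+v_i}=\frac1{u_i}-\frac{v_i}{u_i^2}+\frac{v_i^2}{u_i^2(u_i+v_i)}$$
and the inequality $1/s\ge2h-h^2s$ with $s=1/H(u+v)$. They yield
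$$H(u+v)\ge h+\lambda^Tv-\sum_i\frac{\lambda_iv_i^2}{u_i+v_i}\ge h+\lambda^Tv-\frac{4\Lambda^2}\alpha\|z\|^2.$$
By (7), $\lambda^Tv\ge p^Tz-\Lambda\|z\|^2$. Since $d$ is admissible in (3) at $x+z$, we obtain
$$G_I(x+z)\ge G_I(x)+p^Tz-C_0\|z\|^2,\qquad C_0:=\Lambda+4\Lambda^2/\alpha.$$

*Step 4: Conclusion.* Each point of $B\cap\{G_I>0\}$ is the centre of a ball in which Steps 2 and 3 apply to every pair of points. On this ball, $G_I+C_0\|\cdot\|^2$ is convex and $G_I-C_0\|\cdot\|^2$ is concave. A function with these two properties has a $2C_0$-Lipschitz gradient, as one sees by mollification; cf. [2, Section 3.3]. The gradient at $x$ is $p$. Together with (9), this is (5) for $k=2$ on $B\cap\{G_I>0\}$, so Lemma 3.3 applies. $\square$

**Theorem 3.6** *Under Assumptions 1.1 and 3.1, $V\in\mathcal Q_2$. In particular, $V$ is differentiable on $\mathbb R^n$ with a locally Lipschitz gradient.*

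**Proof.** Lemmas 3.4 and 3.5 give $F_\nu\in\mathcal Q_2$. The remaining summands of $V$ also belong to $\mathcal Q_2$. $\square$

The formula $\nabla G_I(x)=p$ shows that $\nabla V$ is available from the maximizers in (3) and first derivatives of the data.

## 4 Error Bounds and Their Optimality

Powers of a merit function can be smoother than the function itself, but they give weaker error bounds. We now show that $V$ has the fastest growth compatible with its smoothness. Assumptions 1.1 and 3.1 hold throughout this section.

**Definition 4.1** *Let $x\in\mathbb R^n$. A perturbation at $x$ is a collection $\pi=(b_i^\nu,c_i^\nu)$ of vectors and scalars, with $b_i^\nu=0$ for $i\in L_\nu$. It replaces the functions of player $\nu$ by*
$$y\mapsto g_i^\nu(y)+c_i^\nu+(b_i^\nu)^T(y^\nu-x^\nu),\qquad i=0,\dots,m_\nu,$$
*where $g_0^\nu=\theta_\nu$. Its size $|\pi|$ is the largest of the numbers $\|b_i^\nu\|$ and $|c_i^\nu|$. The backward error of $x$ is*
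$$\eta(x):=\inf\{|\pi|\mid x\text{ is an equilibrium of the game perturbed by }\pi\}.$$

For a fixed player, write $a_i(x):=\nabla_{x^\nu}g_i(x)$ and
$$\begin{aligned}\delta_I(x)&:=\operatorname{dist}\big(0,\ \operatorname{conv}\{a_i(x)\mid i\in I_0\}+\operatorname{cone}\{a_i\mid i\in I\cap L\}\big)\\&\phantom{:}=\max_{d\in T_I,\ \|d\|\le1}\ \min_{i\in I_0}\big(-a_i(x)^Td\big).\end{aligned}\tag{10}$$
The equality is the usual dual formula for the distance to a closed convex set. The function $\delta_I$ is continuous, $\delta_I\le\|a_0\|$, and $\delta_J\le\delta_I$ for $I\subseteq J$.

**Lemma 4.2** *On bounded sets, $G_I\asymp\delta_I^2$.*

**Proof.** Convexity gives $u_i(x,d)\le-a_i(x)^Td$. By (2) and (10), $H(u(x,d))\le\delta_I(x)\|d\|$ for $d\in T_I$. Hence $G_I\le\delta_I^2/(2\alpha)$.

For the converse, let $e$ attain the maximum in (10), and let $\Lambda$ be a Lipschitz constant of the $\nabla g_i$ on a sufficiently large ball. For $0\le\tau\le\delta_I(x)/\alpha$ we have $u_i(x,\tau e)\ge\tau\delta_I(x)-\Lambda\tau^2/2$. Choosing $\tau=\delta_I(x)/(\Lambda+(m+1)\alpha)$ and using (2), we obtain
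$$G_I(x)\ge\frac{\delta_I(x)^2}{2(m+1)(\Lambda+(m+1)\alpha)}.\qquad\square$$

**Lemma 4.3** *We have $\eta=\max_\nu\eta_\nu$, where*
$$\eta_\nu(x):=\max\Big\{\max_{1\le i\le m}\big(g_i(x)\big)_+,\ \ \min_I\max\big\{\delta_I(x),\ \max_{i\in I}|g_i(x)|\big\}\Big\}.$$

**Proof.** Suppose that $x$ is an equilibrium of the game perturbed by $\pi$, and let $I$ be the active set of player $\nu$ in that game. Then $g_i(x)\le|\pi|$ for all $i\ge1$, and $|g_i(x)|\le|\pi|$ for $i\in I$. Theorem 2.5 (a) and Lemmas 2.3 and 4.2, applied to the perturbed game, show that its distance (10) is zero. Hence $\delta_I(x)\le|\pi|$, and so $\eta_\nu(x)\le|\pi|$.

Conversely, let $I$ attain the minimum in $\eta_\nu(x)$. We omit the argument $x$. Choose $\mu_i\ge0$ with $\sum_{i\in I_0}\mu_i=1$ such that
$$v:=\mu_0a_0+\sum_{i\in I}\mu_ia_i\quad\text{satisfies}\quad\|v\|=\delta_I.\tag{11}$$
Put $c_i:=-g_i$ for $i\in I$ and $c_i:=-(g_i)_+$ for the other constraints. Given $\varepsilon>0$, put
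$$b_0:=-v,\qquad b_i:=-v-\varepsilon(a_0-v)\quad(i\in I\setminus L).$$
All remaining entries are zero. In the perturbed problem, $x^\nu$ is feasible and the constraints in $I$ are active. Substitution gives
$$\big(\mu_0+\varepsilon(1-\mu_0)\big)(a_0+b_0)+\sum_{i\in I}\mu_i(a_i+b_i)=0.$$
The first coefficient is positive, so $x^\nu$ is a KKT point and hence optimal. This perturbation has size at most $\eta_\nu(x)+\varepsilon\|a_0-v\|$. We do the same for every player and let $\varepsilon\downarrow0$. $\square$

**Theorem 4.4** *Under Assumptions 1.1 and 3.1, $V\asymp\eta^2$ on every bounded set.*

**Proof.** By (4) and Lemma 4.2,
$$F_\nu\asymp\min_I\Big(\delta_I^2+\sum_{i\in I}g_i^2\Big).$$
The $\nu$-th summand of $V$ is therefore equivalent to $\eta_\nu^2$. Now apply Lemma 4.3. $\square$

To relate this to more familiar error bounds, let $\varrho(x)$ be the infimum over all multipliers $\lambda^\nu\ge0$ of the natural KKT residual
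$$\max_\nu\max\Big\{\Big\|a_0^\nu(x)+\sum_i\lambda_i^\nu a_i^\nu(x)\Big\|,\ \max_i\big|\min\{\lambda_i^\nu,-g_i^\nu(x)\}\big|\Big\}.$$

**Corollary 4.5** *Suppose in addition that $x^*\in S$ and that every $X_\nu(x^{*,-\nu})$ satisfies the Slater condition. Then $V\asymp\varrho^2$ near $x^*$. In particular, $\operatorname{dist}(x,S)\le C\sqrt{V(x)}$ near $x^*$ whenever $\varrho$ is a local error bound for $S$.*

**Proof.** By Theorem 4.4, it suffices to show that $\eta\asymp\varrho$. Suppose that $\lambda$ gives the residual $t$. For each player let $I:=\{i\mid|g_i(x)|\le t\}$. Then $g_i(x)\le t$ for all $i\geq1$, and $\lambda_i\le t$ for $i\notin I$. Thus $\|a_0+\sum_{i\in I}\lambda_ia_i\|\le Ct$. Division by $1+\sum_{i\in I\setminus L}\lambda_i$ gives $\delta_I(x)\le Ct$. Hence $\eta\le C\varrho$.

Conversely, take $I$, $\mu$ and $v$ as in (11). By Lemma 4.3, $\eta$ is continuous, and $\eta(x^*)=0$. For $x$ near $x^*$, the set $I$ therefore contains only constraints that are active at $x^*$. Let $\hat y$ be a Slater point and $e:=\hat y-x^{*,\nu}$. Then $a_i^Te\le0$ for $i\in I\cap L$. For $i\in I\setminus L$ we have $a_i(x)^Te\le-\gamma$, with $\gamma>0$ independent of $x$. Hence
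$$-\eta(x)\|e\|\le v^Te\le C\mu_0-\gamma(1-\mu_0).$$
So $\mu_0$ is bounded away from zero near $x^*$. The multipliers $\lambda_i:=\mu_i/\mu_0$ for $i\in I$, and $\lambda_i:=0$ otherwise, give $\varrho\le C\eta$. $\square$

Next we compare $V$ with other constructions. Any rule that assigns a merit function to each game yields a number $M(x,\pi)$, namely the value at $x$ of the merit function of the game perturbed by $\pi$.

**Theorem 4.6** *Let Assumptions 1.1 and 3.1 hold. Let $M(x,\pi)\ge0$ be any function that vanishes whenever $x$ is an equilibrium of the game perturbed by $\pi$.*

*(a) If $V(x)=0$ and $M(x,\cdot)$ is continuous at $0$, then $M(x,0)=0$.*

*(b) Let $B$ be bounded and $r>0$. Suppose that $M(x,\cdot)$ has a Lipschitz gradient on $\{|\pi|<r\}$, with a constant independent of $x\in B$. Then $M(x,0)\le CV(x)$ for all $x\in B$ with $\eta(x)<r$.*

**Proof.** (a) By Theorem 4.4, $\eta(x)=0$. Thus $M(x,\cdot)$ has zeros arbitrarily close to $0$.

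(b) For $t\in(\eta(x),r)$ there is a $\pi$ with $|\pi|<t$ and $M(x,\pi)=0$. This is an interior minimum of $M(x,\cdot)$, so the gradient vanishes there. Hence $M(x,0)\le Ct^2$. Let $t\downarrow\eta(x)$ and apply Theorem 4.4. $\square$

The function $V$ itself satisfies the hypotheses of Theorem 4.6. Indeed, Sections 2 and 3 use $x^{-\nu}$ only as a parameter, and we may append to it both $\pi$ and the point at which the perturbation is taken. By (a), any zeros of $V$ outside $S$ are shared by every construction that is continuous under these perturbations.

The next example shows that the smoothness cannot be raised without losing growth.

**Example 4.7** Consider the game from [6, Example 5.1]:
$$\min_{x_1}\,(x_1-2)^2\ \ \text{s.t.}\ \ x_1+x_2\le1,\qquad\min_{x_2}\,(x_2-2)^2\ \ \text{s.t.}\ \ x_1+x_2\le1,\ \ x_2\le x_1.$$
Its solution set is $S=\{(t,1-t)\mid\frac12\le t\le2\}$. Let $x(\tau):=(2+\tau,-1-\tau)$. For $0<\tau\le\frac12$ we have $\operatorname{dist}(x(\tau),S)=\sqrt2\,\tau$, and Lemma 4.3 for the first player gives $\eta(x(\tau))\ge2\tau$.

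If a $C^k$ function $f$ vanishes on $S$, then $f(x(\tau))=0$ for $-\frac32\le\tau\le0$. Taylor's theorem gives $f(x(\tau))=o(\tau^k)$. So neither $f\ge c\,\eta^k$ nor $f\ge c\operatorname{dist}(\cdot,S)^k$ can hold near $(2,-1)$ with $c>0$. In particular, $C^{1,1}$ cannot be replaced by $C^2$ in Theorem 3.6 for any function satisfying Theorem 4.4. $\Diamond$

## 5 Reformulations of Higher Smoothness

Here we attain the limit set by Example 4.7 for every $k$, replacing (3) by an analytic centre problem.

Fix a player and a set $I$. Let $U$ be the linear span of $T_I$, let $P$ be the orthogonal projector onto $U$, and put
$$I_1:=I_0\cup\{j\in I\cap L\mid a_j^Td<0\text{ for some }d\in T_I\}.$$
We regard $a=(a_i)_{i\in I_0}$ as a free variable and write $\delta(a)$ for the quantity (10). If $\delta(a)>0$, consider
$$\max_{d\in U}\ \sum_{i\in I_1}\log(-a_i^Td)-\tfrac12\|d\|^2.\tag{12}$$
The domain of this problem lies in $T_I$. It is nonempty, since it contains the maximizer in (10) plus a small multiple of a relative interior point of $T_I$. Thus (12) has a unique solution $d$. With $s_i:=-a_i^Td$, define
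$$R_I(a):=H\big((s_i)_{i\in I_0}\big).$$
If $\delta(a)=0$, put $R_I(a):=0$.

**Lemma 5.1** *We have*
$$\delta/\sqrt{m+1}\le R_I\le\sqrt{m+1}\;\delta.$$
*On $\{\delta>0\}$, the function $R_I$ is real analytic and $\|\nabla^jR_I\|\le C_jR_I^{1-j}$ for all $j\geq 1$, where $C_j$ depends only on $j$, $m$ and $n_\nu$.*

**Proof.** Let $\delta(a)>0$ and $R:=R_I(a)$. Sums without a range are taken over $I_1$.

*Step 1: The two-sided bound.* With $\hat a_i:=Pa_i/s_i$, the optimality condition of (12) is
$$d=-\sum_i\hat a_i.\tag{13}$$
Multiplying by $d$ gives $\|d\|^2=|I_1|\le m+1$. Hence $R\le\min_{i\in I_0}s_i\le\delta(a)\sqrt{m+1}$. Multiplying (13) by the maximizer in (10) gives $\sqrt{m+1}\ge\delta(a)\sum_{i\in I_0}1/s_i=\delta(a)/R$.

*Step 2: A fixed point equation.* Let $b_i$ $(i\in I_0)$ be complex vectors with $\|b_i\|<\varepsilon R$, where $\varepsilon$ is chosen below. Put $b_i:=0$ for $i\in I_1\setminus I_0$. The vectors $\hat b_i:=Pb_i/s_i$ satisfy $\|\hat b_i\|\le\varepsilon$. For $e$ in the complexification of $U$, let
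$$t_i:=\hat a_i^Te+\hat b_i^T(d+e),\qquad\text{so that}\qquad-(a_i+b_i)^T(d+e)=s_i(1-t_i).$$
Condition (13) for the data $a+b$ and the point $d+e$ reads
$$d+e+\sum_i\frac{\hat a_i+\hat b_i}{1-t_i}=0.$$
With $K:=\mathrm{Id}+\sum_i\hat a_i\hat a_i^T$, this is equivalent to $e=\Theta(e)$, where
$$\Theta(e):=-K^{-1}\Big(\sum_i\hat a_i\Big[\hat b_i^T(d+e)+\frac{t_i^2}{1-t_i}\Big]+\sum_i\frac{\hat b_i}{1-t_i}\Big).$$
We use the norm $\|e\|_K^2:=\bar e^{\,T}Ke=\|e\|^2+\sum_i|\hat a_i^Te|^2$. Multiplying an equation $Ke=\sum_iv_i\hat a_i+w$ by $\bar e^{\,T}$ shows that $\|e\|_K\le\|v\|+\|w\|$, regardless of the size of the $\hat a_i$.

Let $\varepsilon=r^2$ with $r>0$ small, and consider the ball $\|e\|_K\le r$. There $|t_i|\le Cr\le\frac12$, and $t_i$ is $2$-Lipschitz in $e$. Consequently $\|\Theta(e)\|_K\le Cr^2$, and $\Theta$ has Lipschitz constant at most $Cr$. These constants depend only on $m$. For a sufficiently small $r=r(m)$, the map $\Theta$ is thus a contraction of the ball into itself.

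*Step 3: Derivatives.* The iterates of $\Theta$ starting from $0$ converge uniformly in $b$. Hence the fixed point $e(b)$ is holomorphic in $b$, and it is real for real $b$. In the real case, $d+e(b)$ lies in the domain of (12) for $a+b$ and is stationary. Therefore
$$R_I(a+b)=\Big(\sum_{i\in I_0}\frac1{s_i(1-t_i)}\Big)^{-1}.$$
Since $\operatorname{Re}\frac1{1-t}\ge\frac23$ for $|t|\le\frac12$, the right-hand side is holomorphic and bounded by $\frac32R$ for all admissible complex $b$. Cauchy's estimates on a polydisc of radius proportional to $R$ give the assertion. $\square$

For each player, apply Definition 2.2 with
$$E_I(x):=R_I\big((a_i(x))_{i\in I_0}\big)^k,\qquad w_i:=|g_i|^k,\qquad\beta:=(m+1)^k.$$
Lemma 5.1 shows that $E_I$ is continuous. Together with the monotonicity of $\delta_I$ in $I$, it also gives $E_J\le\beta E_I$ for $I\subseteq J$. Call the resulting function $F_{\nu,k}$, and set
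$$V_k:=\sum_{\nu=1}^N\Big[F_{\nu,k}+\sum_{i=1}^{m_\nu}(g_i^\nu)_+^k\Big].$$

**Theorem 5.2** *Let $k\ge2$, let Assumption 1.1 hold, and let all $\theta_\nu$ and $g_i^\nu$ be of class $C^{k,1}$. Then $V_k$ is of class $C^{k-1,1}$, and $V_k\asymp\eta^k$ on all of $\mathbb R^n$, with constants depending only on $k,m_1,\dots,m_N$. Under Assumption 1.2, the zero set of $V_k$ is $S$.*

**Proof.** The maps $a_i(\cdot)$ are $C^{k-1,1}$, and Lemma 5.1 gives $\|\nabla^j(R_I^k)\|\le CR_I^{k-j}$. By the chain rule, $E_I$ satisfies (5) on bounded subsets of $\{E_I>0\}$. Lemmas 3.3 and 3.4 yield $V_k\in\mathcal Q_k$.

The equivalence $V_k\asymp\eta^k$ follows from (4) and Lemmas 4.3 and 5.1. By Theorem 4.4, $V_k$ and $V$ therefore have the same zeros, and Theorem 2.5 (b) applies. $\square$

## 6 The Gradient Method for Linear-Quadratic Games

We return to $V$. In this section, the costs are polynomials of degree at most two that satisfy Assumption 1.1. All constraints are affine in $x$, and $L_\nu=\{1,\dots,m_\nu\}$. Assumption 1.2 then holds automatically. We do not assume monotonicity, strict complementarity, linear independence, or isolated solutions.

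**Theorem 6.1** *For such a linear-quadratic game, $\nabla V$ is Lipschitz on $\mathbb R^n$. Moreover, there are $c,\varepsilon_0>0$ such that*
$$\|\nabla V(x)\|^2\ge c\,V(x)\qquad\text{whenever }V(x)\le\varepsilon_0.\tag{14}$$

**Proof.** The constant $\Lambda$ in Lemma 3.5 is now global, and the gradients of the constraints are constant. Hence (5) and (6), with $k=2$, hold on $\mathbb R^n$ with uniform constants. This gives the first assertion. For (14), we find a direction in which $V$ behaves almost like a homogeneous quadratic function.

*Step 1: Piecewise affine structure.* Here $I_0=\{0\}$. With the positive definite matrix $Q:=\nabla^2_{x^\nu x^\nu}\theta_\nu+\alpha\,\mathrm{Id}$, we have
$$G_I(x)=\max_{d\in T_I}\big[-a_0(x)^Td-\tfrac12d^TQd\big]=\tfrac12d_I(x)^TQ\,d_I(x).$$
The maximizer $d_I(x)$ is the projection of $-Q^{-1}a_0(x)$ onto $T_I$ in the norm given by $Q$. Projections onto polyhedra are piecewise affine, with finitely many polyhedral pieces [8, Section 4.1]. Hence $q_I=\|\Phi_I\|^2$ for the piecewise affine map
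$$\Phi_I(x):=\big((Q/2)^{1/2}d_I(x),\ (g_i(x))_{i\in I}\big).$$
Choose affine functions $\ell_1,\dots,\ell_K$ that include, for all players and all $I$, the functions defining the pieces and the components of $\Phi_I$ on each piece. In particular, they include all constraints. On any set where each $\ell_l$ has a constant sign in $\{-,0,+\}$, each component of each $\Phi_I$ coincides with a single $\ell_l$.

There are finitely many systems of equations $\ell_l=0$, and the residual of an inconsistent one is bounded away from zero. So there are $\rho_0,C_1>0$ with the following property. If $|\ell_l(x)|\le R\le\rho_0$ for all $l$ in some index set, then these $\ell_l$ have a common zero $\bar x$ with $\|x-\bar x\|\le C_1R$.

*Step 2: Choice of a scale.* Let $\varepsilon\in(0,1)$ be small. The constants below are independent of $\varepsilon$ and $x$. Suppose that $0<r:=\sqrt{V(x)}\le\varepsilon^K\rho_0$. One of the $K+1$ intervals $(r\varepsilon^{-j},r\varepsilon^{-j-1}]$, $j=0,\dots,K$, contains no $|\ell_l(x)|$. Its left endpoint $R$ satisfies
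$$r\le R\le r\varepsilon^{-K}\le\rho_0.$$
Each $\ell_l$ is then either *small*, meaning $|\ell_l(x)|\le R$, or *large*, meaning $|\ell_l(x)|>R/\varepsilon$.

Let $\bar x$ be a common zero of the small functions with $\|x-\bar x\|\le C_1R$, and put $x_\tau:=\bar x+\tau(x-\bar x)$. Small functions satisfy $\ell_l(x_\tau)=\tau\ell_l(x)$. In particular, all signs are constant for $\tau$ near $1$. A prime will denote the derivative with respect to $\tau$ at $\tau=1$.

*Step 3: The terms of $V$.* Consider a player with $F_\nu(x)>0$ and a set $I$.

Suppose first that all components of $\Phi_I$ are small. Then $q_I(x_\tau)=\tau^2q_I(x)$ for $\tau$ near $1$, and $q_I(x)\le CR^2$. In a factor of $\omega_I$, the function $g_i$ is small. If $g_j$ is small too, the argument of $\chi$ is independent of $\tau$ near $1$. If $g_j$ is large, the argument at $x$ is at least $\kappa(\varepsilon^{-2}-1)/C$, which exceeds $1$ for small $\varepsilon$. In both cases the factor is constant near $\tau=1$. Thus
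$$(\omega_I/q_I)'=-2\,\omega_I/q_I.$$

Otherwise $q_I(x)>R^2/\varepsilon^2$. Then $\omega_I/q_I\le\varepsilon^2/R^2$, and (6) gives
$$|(\omega_I/q_I)'|\le Cq_I^{-3/2}\|x-\bar x\|\le C\varepsilon^3/R^2.$$

Summation over $I$ yields $|(1/F_\nu)'+2/F_\nu|\le C\varepsilon^2/R^2$. Since $F_\nu(x)\le r^2\le R^2$, we obtain
$$F_\nu'\ge(2-C\varepsilon^2)F_\nu\ge F_\nu$$
once $\varepsilon$ is fixed small enough. The inequality $F_\nu'\ge F_\nu$ also holds if $F_\nu(x)=0$, since $x$ then minimizes $F_\nu$.

A violated constraint satisfies $0<g_i(x)\le r\le R$ and is therefore small. Hence $\big((g_i)_+^2\big)'=2(g_i)_+^2$ for every constraint.

*Step 4: Conclusion.* Adding these relations gives $\nabla V(x)^T(x-\bar x)\ge V(x)=r^2$. Therefore
$$\|\nabla V(x)\|\ge\frac{r^2}{C_1R}\ge\frac{\varepsilon^K}{C_1}\,r.$$
This is (14) with $\varepsilon_0=\varepsilon^{2K}\rho_0^2$ and $c=\varepsilon^{2K}/C_1^2$. $\square$

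Polyak's argument [15] now gives linear convergence.

**Corollary 6.2** *In the setting of Theorem 6.1, let $\Lambda_V\geq c$ be a Lipschitz constant of $\nabla V$, and let $V(z_0)\le\varepsilon_0$. Then the iteration*
$$z_{t+1}:=z_t-\nabla V(z_t)/\Lambda_V$$
*converges R-linearly to an equilibrium. Moreover, $\operatorname{dist}(x,S)\le C\sqrt{V(x)}$ on $\{V\le\varepsilon_0\}$, and every stationary point of $V$ in this set is an equilibrium.*

**Proof.** By induction,
$$V(z_{t+1})\le V(z_t)-\frac{\|\nabla V(z_t)\|^2}{2\Lambda_V}\le\Big(1-\frac c{2\Lambda_V}\Big)V(z_t).$$
The first inequality also gives $\|z_{t+1}-z_t\|\le\sqrt{2V(z_t)/\Lambda_V}$. The steps are thus bounded by a geometric sequence with sum $C\sqrt{V(z_0)}$, and the limit is a zero of $V$. Taking $z_0=x$ gives the error bound. The last statement follows from (14). $\square$

**Remark 6.3** The restriction to a sublevel set cannot be dropped. In the linear-quadratic game of [6, Example 5.2], $W$ is a bounded polyhedron, so $V$ is coercive. The origin is an isolated equilibrium, and $(-1,-1)$ is another equilibrium. By the mountain pass theorem, every coercive nonnegative $C^1$ function with zero set $S$ has a stationary point outside $S$. $\Diamond$

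## 7 Final Remarks

For player convex GNEPs with $C^{1,1}$ data, we have obtained an unconstrained reformulation with a locally Lipschitz gradient whose objective is equivalent, on bounded sets, to the squared backward error. It is exact under Assumption 1.2. In contrast to [6], it needs no projection, no condition on the strategy sets outside $W$, and no constant rank condition. Theorem 4.6 and Example 4.7 describe the sense in which its zero set, growth and smoothness are best possible.

The price is up to $m_\nu+1$ convex programs per player and evaluation. Without Assumption 1.2, $V$ may have zeros that are not equilibria. The possibly discontinuous function of [6], where it is defined, has no such zeros. We have not carried out numerical experiments, and we leave open under which conditions (14) extends to nonlinear games.
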